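\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,array}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cP}{\mathcal{P}_K}
\newcommand{\dG}{\,\mathrm{d}\mathcal{G}(x)}
\newcolumntype{P}[1]{>{\raggedright\arraybackslash}p{#1}}

\title{LC-Tsallis-INF Revisited:\\ A Short Proof of the Best-of-Both-Worlds Regret Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
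We revisit the $1/2$-LC-Tsallis-INF, the \emph{best-of-both-worlds} algorithm of Kato and Ito for \emph{linear contextual bandits} with i.i.d.\ contexts. We give a short, self-contained proof of their general regret bound, with explicit constants. The proof follows one quantity, the \emph{variance} of the estimated loss under the learner's distribution. Completing a square bounds the regret in terms of this variance, and a quadratic form in the estimator controls the variance. No Bregman divergence, Taylor expansion, or case analysis on the most likely arm is needed. We then recover their bounds in the adversarial, stochastic, and corrupted regimes. Under their finite-support assumption, we also observe that the margin condition gives $O(\log T)$ regret for every margin parameter $\beta>0$.
\end{abstract}

\section{Introduction}
This study concerns the analysis of best-of-both-worlds (BoBW) algorithms \citep{BS12} for linear contextual bandits. Such an algorithm has $O(\sqrt T)$ regret over $T$ rounds against an adversary and logarithmic regret in a stochastic environment, without being told which of the two it faces.

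\citet{KI25} obtain this guarantee by running follow-the-regularized-leader (FTRL) with the $1/2$-Tsallis entropy at each context. Their main result, Theorem~4.1, bounds the regret in terms of $\sqrt{\omega_t}$, where $\omega_t$ is the largest probability that FTRL places outside its most likely arm in round $t$. Their bounds for the individual regimes all follow from it.

Most of their proof addresses two difficulties. The estimated losses can be large and negative in every coordinate, and the contribution of the most likely arm must also carry the factor $\sqrt{\omega_t}$. We show that both difficulties take a few lines once the estimates are centered at their mean and measured by their variance.

\subsection{Problem setting}
There are $K\ge2$ arms and $T\ge 2$ rounds. Let $\cP$ be the probability simplex on $[K]=\{1,\dots,K\}$. A known map $\phi:[K]\times\cX\to\cZ\subset\mathbb R^d$ assigns a feature to each arm and context. Let $\cF_{t-1}$ be the history of contexts, chosen arms, and observed losses before round $t$.

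In round $t$, nature picks an $\cF_{t-1}$-measurable $\theta_t\in\mathbb R^d$. The learner sees a context $X_t$, draws $A_t\sim\pi_t(\cdot\mid X_t)$ using fresh randomness, and observes $\ell_t(A_t,X_t)$.

\begin{assumption}[Linear models]\label{asm:lin}
The losses are $\ell_t(a,x)=\langle\phi(a,x),\theta_t\rangle+\varepsilon_t(a)$, with $\E[\varepsilon_t(a)\mid X_t,\cF_{t-1}]=0$.
\end{assumption}

With $\rho^*:\cX\to[K]$ a fixed policy of least expected total loss, the regret is
\[
R_T\coloneqq\E\left[\sum_{t=1}^T\Big(\ell_t(A_t,X_t)-\ell_t(\rho^*(X_t),X_t)\Big)\right].
\]

\subsection{Contributions}
Our main contribution is a short proof of the general regret bound (Theorem~\ref{thm:main}). The original proof passes through ten auxiliary statements. Ours uses two, both proved from first principles; see Table~\ref{tab}.

The idea is as follows. Fix a round and a context. Let $q$ be the FTRL distribution, let $r(a)$ be the mean estimated loss under $q$ minus the estimated loss of arm $a$, and let $\sigma^2=\sum_aq(a)r(a)^2$. Then
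\begin{equation}\label{eq:idea}
\max_a\sqrt{q(a)}\,|r(a)|\le\sigma,
\qquad
\sum_aq(a)|r(a)|\le2\sigma\sqrt{1-\max_aq(a)}.
\end{equation}
The second inequality holds because $r$ has mean zero, so no arm contributes more to the sum than all the others together. Completing a square shows that the cost of an FTRL update is at most a constant times the learning rate times the \emph{product} of the two left-hand sides. This requires only that $\sigma$ be small, which the exploration built into the algorithm ensures.

We also give self-contained derivations of the bounds in each regime. The margin bound turns out to be a weighted geometric mean of the other two bounds, so it needs no separate analysis. Our Theorems~\ref{thm:main}--\ref{thm:sb} are numbered like their counterparts in \citet{KI25}.

\begin{table}[t]
\centering\small
\caption{Comparison of proofs. The first four rows make up the proof of Theorem~\ref{thm:main}. Statement numbers in the middle column are those of \citet{KI25}.}
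\label{tab}
\medskip
\begin{tabular}{P{2.9cm}P{6.9cm}P{5.1cm}}
\toprule
Step & \citet{KI25} & This study\\
\midrule
Sum over rounds & Bregman decomposition and penalty bound (A.1, B.3) & Telescoping a maximum\\ \addlinespace
One update & Locating the unconstrained maximizer, then the mean value theorem (C.1) & $2z-cz^2\le1/c$\\ \addlinespace
Most likely arm & Splitting the divergence, moving one coordinate onto the others, and two cases (C.2, C.3, B.1, B.2) & The second inequality in \eqref{eq:idea}\\ \addlinespace
Loss estimates & A rank-one matrix inequality, coordinatewise bounds, and a second moment (A.2--A.4) & The variance bound of Lemma~\ref{lem:var}\\
\midrule
Margin condition & Rearrangement and Jensen's inequality (A.5, B.4) & A geometric mean\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related work}
The algorithm and the regret bounds that we reprove are due to \citet{KI25}. Earlier BoBW algorithms for this problem appear in \citet{Kuroki24}. Like those studies, we take from \citet{NO20} the reduction to a fixed context and the trace computation of the second moment. The passage to logarithmic regret is the self-bounding technique \citep{WL18,ZS21}, and our treatment of corruption follows \citet{MS21}.

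Tsallis-entropy algorithms for bandits originate in \citet{AB09}, and their BoBW property is due to \citet{ZS21}. The closest simplification that we know is that of \citet{LO25}, for multi-armed bandits. They derive a local-norm bound from Bregman divergences and Taylor's theorem, control the intermediate point, and shift the losses. Their last two steps use that the importance-weighted estimate is nonnegative and supported on one arm, and neither property holds here. For signed estimates, stability lemmas like those of Kato and Ito appear in \citet{ITH24} and are reused by \citet{TI24} and \citet{ZIL25}. The last of these also modifies the linear estimator to remove the optimal arm from the stability term, whereas our centering takes place only in the analysis.

Several ingredients of our Lemma~\ref{lem:ftrl} are known. The regularized maximum is a standard potential \citep{ALT15,ZS21}; \citet{Gan26} uses it for signed updates with a constant learning rate under a coordinatewise size condition. Completing the square amounts to evaluating the convex conjugate of $-2\sqrt p$. The resulting sum of reciprocals is the barrier of \citet{BSS12}, whose link to this regularizer was found by \citet{ALO15}; see also \citet{PV23}. Shifting the losses by a constant is used by \citet{ZS21}, and variance bounds for exponential weights go back to \citet{CMS07}. What we add is the use of \eqref{eq:idea} to express both the hypothesis and the conclusion of the FTRL bound through the variance, together with the observation that the existing tuning satisfies this hypothesis.

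\paragraph{Notation} We write $D\coloneqq d\sqrt K$, $\log_+z\coloneqq\max\{1,\log z\}$, and $\E_t[\cdot]\coloneqq\E[\cdot\mid\cF_{t-1}]$. The symbol $O(\cdot)$ hides only absolute constants. All maps on $\cX$ are assumed measurable.

\section{Preliminaries}
This section recalls the assumptions and regimes of \citet{KI25}.

\subsection{Boundedness of variables}
\begin{assumption}[Bounded loss]\label{asm:bdd}
For every $t$, $a$, and $x$, both $\ell_t(a,x)$ and $\langle\phi(a,x),\theta_t\rangle$ lie in $[-1,1]$.
\end{assumption}

\subsection{Assumptions on contexts}
\begin{assumption}[Contextual distribution]\label{asm:iid}
Each $X_t$ has law $\cG$ and is independent of $\cF_{t-1}$. For any policy $p:\cX\to\cP$, the learner can compute
\[
\Sigma(p)\coloneqq\int\sum_{a}p(a\mid x)\,\phi(a,x)\phi(a,x)^\top\dG .
\]
\end{assumption}

\begin{assumption}[Exploration policy]\label{asm:exp}
The learner has a policy $e^*$ and a number $\lambda>0$ such that $\Sigma(e^*)$ is invertible and $z^\top\Sigma(e^*)^{-1}z\le1/\lambda$ on $\cZ$.
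\end{assumption}

Assumptions~\ref{asm:lin} and \ref{asm:bdd}--\ref{asm:exp} are in force throughout. The next one is used only with tuning (F) of Section~\ref{sec:ftrl}.

\begin{assumption}[Finite support]\label{asm:fin}
The set $\cX$ is finite, and $\cG(\{x\})\ge1/L$ for every $x\in\cX$.
\end{assumption}

\subsection{Stochastic and adversarial regimes}
The \emph{adversarial regime} puts no further restriction on $(\theta_t)$. The other two regimes are as follows.

\begin{definition}[Stochastic regime with a margin condition]\label{def:margin}
Let $\Delta_*>0$ and $\beta\in(0,\infty]$. In this regime $\theta_t=\theta_0$ for all $t$, and the gap $\Delta(x)\coloneqq\min_{a\ne\rho^*(x)}\langle\phi(a,x)-\phi(\rho^*(x),x),\theta_0\rangle$ obeys
\[
\mathbb P\big(\Delta(X_t)\le h\big)\le\tfrac12(h/\Delta_*)^\beta\qquad\text{for }0\le h\le\Delta_*.
\]
\end{definition}

\begin{definition}[Adversarial regime with a self-bounding constraint]\label{def:sb}
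Let $\Delta_*>0$ and $C\ge0$. In this regime
\[
R_T\ge\Delta_*\,\E\left[\sum_{t=1}^T\Big(1-\pi_t(\rho^*(X_t)\mid X_t)\Big)\right]-C.
\]
\end{definition}
Kato and Ito weight each suboptimal arm by a gap of at least $\Delta_*$, so their constraint implies this one.

\section{Algorithm: \texorpdfstring{$1/2$}{1/2}-LC-Tsallis-INF}
This section restates the algorithm of \citet{KI25}.

\subsection{Regression coefficient estimator}
With $\Sigma_t\coloneqq\Sigma(\pi_t)$ and $Z_t\coloneqq\phi(A_t,X_t)$, the estimates are
\[
\widehat\theta_t\coloneqq\Sigma_t^{-1}Z_t\,\ell_t(A_t,X_t),\qquad
\widehat\ell_t(a,x)\coloneqq\langle\phi(a,x),\widehat\theta_t\rangle .
\]
Since $\E_t[Z_tZ_t^\top]=\Sigma_t$ and $\E_t[Z_t\varepsilon_t(A_t)]=0$, we have $\E_t[\widehat\theta_t]=\theta_t$.

\subsection{FTRL with Tsallis entropy regularization}\label{sec:ftrl}
Let $H(p)\coloneqq2\big(\sum_a\sqrt{p(a)}-1\big)$. The algorithm plays $\pi_t\coloneqq(1-\gamma_t)q_t+\gamma_te^*$, where
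\[
q_t(\cdot\mid x)\coloneqq\argmin_{p\in\cP}\Big\{\sum_{s<t}\big\langle\widehat\ell_s(\cdot,x),p\big\rangle-\tau_tH(p)\Big\}.
\]
The weight $\tau_t$ is the inverse learning rate, made precise below. The learning rate is $\eta_t\coloneqq\min\{K^{1/4}/\sqrt{dt},\,\bar\eta\}$, and there are two tunings:
\begin{align*}
&\text{(F) under Assumption~\ref{asm:fin}:}&\bar\eta&\coloneqq\tfrac1{16}\sqrt{\lambda/L},&\gamma_t&\coloneqq128L\eta_t^2/\lambda;\\
&\text{(G) for general contexts:}&\bar\eta&\coloneqq\lambda/16,&\gamma_t&\coloneqq8\eta_t/\lambda .
\end{align*}
In both, $0<\gamma_t\le1/2$. Hence $\pi_t\ge q_t/2$ and $\Sigma_t\succeq\gamma_t\Sigma(e^*)\succ0$.

Two details of the original description need to be fixed. First, its only formula for $\gamma_t$ contains $L$, which is undefined for general contexts. The rate in (G) fills this omission: it equals $1/2$ at their cap $\lambda/16$ and yields their remainder term.

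Second, their main text uses $\tau_t=1/\eta_{t-1}$, while their appendix uses $\tau_t=1/\eta_t$. We cover both. In the former we put $\eta_0\coloneqq\eta_1$, since $q_1$ is uniform for any $\tau_1>0$. With $\tau_0\coloneqq0$, either convention satisfies
\begin{equation}\label{eq:rates}
\tau_t\ge\frac1{2\eta_t},\qquad
0\le\sqrt K(\tau_t-\tau_{t-1})\le\sqrt{\frac Dt}+\frac{\sqrt K}{\bar\eta}\,\mathbf 1[t=1].
\end{equation}
Indeed, $1/\eta_t=\max\{\sqrt{Dt/K},\,1/\bar\eta\}$, and for $s\ge2$ we have $\sqrt{s-1}\ge\sqrt s/2$ and $\sqrt s-\sqrt{s-1}\le1/\sqrt{s+1}$.

\section{Regret analysis for the \texorpdfstring{$1/2$}{1/2}-LC-Tsallis-INF}
This section states the regret bounds, beginning with the main theorem. Its complete proof consists of Appendices~\ref{app:prelim} and~\ref{app:main}.

\begin{theorem}[General regret bound]\label{thm:main}
Let $\omega_t\coloneqq\sup_{x\in\cX}\big(1-\max_aq_t(a\mid x)\big)$. In every regime, the $1/2$-LC-Tsallis-INF satisfies
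\[
R_T\le18\,\E\left[\sum_{t=1}^T\sqrt{\frac{d\sqrt K\,\omega_t}{t}}\right]+\kappa,
\]
where
\[
\kappa\coloneqq
\begin{dcases}
32\sqrt{\frac{KL}{\lambda}}+\frac{256\sqrt KL}{\lambda d}(1+\log T)&\text{with tuning (F)},\\
\frac{32}{\lambda}\left(\sqrt K+\sqrt{\frac{\sqrt K\,T}{d}}\right)&\text{with tuning (G)}.
\end{dcases}
\]
\end{theorem}

\subsection{Regret upper bound in each regime}
The next three results follow from Theorem~\ref{thm:main} and are proved in Appendices~\ref{app:adv}--\ref{app:margin}.

\begin{theorem}[Adversarial regime]\label{thm:adv}
With either tuning, $R_T\le36\sqrt{d\sqrt K\,T}+\kappa$.
\end{theorem}

\begin{theorem}[Stochastic regime with a margin condition]\label{thm:margin}
Under Assumption~\ref{asm:fin} and Definition~\ref{def:margin}, tuning (F) gives
\begin{equation}\label{eq:marginlog}
R_T=O\left(\frac{L^{1+1/\beta}d\sqrt K}{\Delta_*}\log T+\kappa\right)
\end{equation}
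and
\begin{equation}\label{eq:marginpoly}
R_T=O\left(\left(\frac{\log T}{\Delta_*}\right)^{\frac{\beta}{2+\beta}}\big(Ld\sqrt K\big)^{\frac{1+\beta}{2+\beta}}\,T^{\frac1{2+\beta}}+\kappa\right).
\end{equation}
For $\beta=\infty$, the exponents are read as limits.
\end{theorem}
The original bound is \eqref{eq:marginpoly} with the first term multiplied by $(1+1/\beta)^{\beta/(2+\beta)}(\log T)^{1/(2+\beta)}$, so \eqref{eq:marginpoly} implies it.

\begin{theorem}[Adversarial regime with a self-bounding constraint]\label{thm:sb}
Let $M\coloneqq Ld\sqrt K/\Delta_*$. Under Assumption~\ref{asm:fin} and Definition~\ref{def:sb}, tuning (F) gives
\begin{equation}\label{eq:sb1}
R_T=O(M\log T+C+\kappa).
\end{equation}
For $C>0$, let $\Lambda\coloneqq\log_+\big(\Delta_*T/(CL)\big)$. If $C\ge M\Lambda$, then also
\begin{equation}\label{eq:sb2}
R_T=O\big(\sqrt{CM\Lambda}+\kappa\big).
\end{equation}
Consequently, $R_T=O\big(M\log T+\sqrt{CM\Lambda}+\kappa\big)$ for every $C>0$.
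\end{theorem}

\subsection{Discussion}
\paragraph{The range of $C$} Put $N\coloneqq\Delta_*T/L$. Kato and Ito state \eqref{eq:sb2} for $M(1+\log(N/M))\le C\le N$. When the logarithm is nonnegative, this gives $C\ge M$, hence $\Lambda\le1+\log(N/M)$ and $C\ge M\Lambda$. Theorem~\ref{thm:sb} therefore covers their range.

Some such proviso on $N/M$ is necessary. For $N\le M/e$ their range would allow $C\downarrow0$ and yield $R_T=O(\kappa)$. For two-armed bandits with gap a small multiple of $T^{-1/2}$, this would mean $O(\log T)$ regret, contradicting the $\Omega(\sqrt T)$ lower bound of \citet{Auer02}.

\paragraph{The margin condition} Kato and Ito ask whether the dependence on $T$ can be improved for finite $\beta$. Bound \eqref{eq:marginlog} shows that it can under their assumptions, at the price of a factor $L^{1/\beta}$. The reason is that finite support turns the margin condition into a uniform gap. The argument says nothing about continuous contexts.

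\section{Conclusion}
We reproved the regret bounds of the $1/2$-LC-Tsallis-INF by tracking the variance of the estimated losses. The proof uses a first-order optimality condition, a completed square, the Cauchy--Schwarz inequality, and a trace identity. It is specific to the Tsallis exponent $1/2$, which is also the only exponent for which \citet{KI25} state regret bounds.

\appendix

\section{Preliminaries for the proof of Theorems~\ref{thm:main}--\ref{thm:sb}}\label{app:prelim}
For each round and context, define the estimated regret against arm $a$ and its variance:
\[
r_t(a,x)\coloneqq\sum_{a'}q_t(a'\mid x)\widehat\ell_t(a',x)-\widehat\ell_t(a,x),
\qquad
\sigma_t(x)^2\coloneqq\sum_aq_t(a\mid x)\,r_t(a,x)^2 .
\]

\subsection{Upper bound by the variance}
The first lemma is deterministic and holds for arbitrary real loss vectors.

\begin{lemma}\label{lem:ftrl}
Fix $x\in\cX$, and suppose that $\sigma_t(x)\le\tau_t/2$ for all $t$. Then
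\[
\max_a\sum_{t=1}^Tr_t(a,x)\le\sum_{t=1}^T\sqrt{\omega_t}\left(\frac{4\sigma_t(x)^2}{\tau_t}+2\sqrt K(\tau_t-\tau_{t-1})\right).
\]
\end{lemma}

\begin{proof}
Let $Y_t\coloneqq\sum_{s\le t}r_s(\cdot,x)$ and $\Phi_t\coloneqq\max_{p\in\cP}\{\langle Y_t,p\rangle+\tau_tH(p)\}$. We have $\Phi_0=0$, and $\Phi_T\ge\max_aY_T(a)$ because $H$ vanishes at the vertices of $\cP$. It therefore suffices to bound $\Phi_t-\Phi_{t-1}$ by the $t$-th summand. Fix $t$, and write $q,r,\sigma,\tau$ for $q_t(\cdot\mid x),r_t(\cdot,x),\sigma_t(x),\tau_t$. Note that $\sum_aq(a)r(a)=0$.

Up to an additive constant, $F(p)\coloneqq\langle Y_{t-1},p\rangle+\tau H(p)$ is minus the FTRL objective, so $q$ maximizes $F$ on $\cP$. The square root has infinite slope at $0$, so every $q(a)$ is positive, and the partial derivatives $Y_{t-1}(a)+\tau/\sqrt{q(a)}$ are all equal. Hence there is a constant $\nu$ such that, on $\cP$,
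\[
F(p)=\nu+\tau\sum_a\left(2\sqrt{p(a)}-\frac{p(a)}{\sqrt{q(a)}}\right);
\qquad\text{in particular,}\quad F(q)=\nu+\tau\sum_a\sqrt{q(a)}.
\]
Put $u(a)\coloneqq\sqrt{q(a)}\,r(a)/\tau$, so that $|u(a)|\le\sigma/\tau\le1/2$. Since $2z-cz^2\le1/c$ for $c>0$,
\[
F(p)+\langle r,p\rangle
=\nu+\tau\sum_a\left(2\sqrt{p(a)}-\frac{1-u(a)}{\sqrt{q(a)}}\,p(a)\right)
\le\nu+\tau\sum_a\frac{\sqrt{q(a)}}{1-u(a)} .
\]
The maximum of the left-hand side over $\cP$ is $\Phi_t$. Subtracting $F(q)$, and then subtracting $\sum_aq(a)r(a)=0$, we get
\begin{equation}\label{eq:step}
\Phi_t-F(q)\le\sum_a\frac{q(a)r(a)}{1-u(a)}
=\sum_aq(a)r(a)\,\frac{u(a)}{1-u(a)}
\le\frac{2\sigma}{\tau}\sum_aq(a)|r(a)| .
\end{equation}
Taking $p=q$ in the definition of $\Phi_{t-1}$ gives
\begin{equation}\label{eq:pen}
F(q)-\Phi_{t-1}\le(\tau_t-\tau_{t-1})H(q).
\end{equation}
Finally, let $b$ maximize $q$, so that $\sum_{a\ne b}q(a)\le\omega_t$. Using $q(b)r(b)=-\sum_{a\ne b}q(a)r(a)$, $\sqrt{q(b)}\le1$, and the Cauchy--Schwarz inequality,
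\[
\sum_aq(a)|r(a)|\le2\sum_{a\ne b}q(a)|r(a)|\le2\sigma\sqrt{\omega_t},
\qquad
H(q)\le2\sum_{a\ne b}\sqrt{q(a)}\le2\sqrt{K\omega_t}.
\]
Substituting these into \eqref{eq:step} and \eqref{eq:pen} and adding completes the proof.
\end{proof}

\subsection{Upper bound of the variance}
\begin{lemma}\label{lem:var}
With either tuning, $\E_t\big[\int\sigma_t(x)^2\dG\big]\le2d$, and $\sigma_t(x)\le1/(8\eta_t)$ for all $x\in\cX$.
\end{lemma}

\begin{proof}
A variance is at most the second moment. Since $q_t\le2\pi_t$ and $|\ell_t|\le1$,
\begin{equation}\label{eq:quad}
\int\sigma_t(x)^2\dG
\le2\int\sum_a\pi_t(a\mid x)\,\widehat\ell_t(a,x)^2\dG
=2\,\widehat\theta_t^\top\Sigma_t\widehat\theta_t
\le2Z_t^\top\Sigma_t^{-1}Z_t .
\end{equation}
The right-hand side has conditional mean $2\operatorname{tr}(\Sigma_t^{-1}\Sigma_t)=2d$, which is the first claim.

For the second, $\Sigma_t\succeq\gamma_t\Sigma(e^*)$ gives $z^\top\Sigma_t^{-1}z\le1/(\lambda\gamma_t)$ on $\cZ$. With tuning (F), each context has mass at least $1/L$, so \eqref{eq:quad} yields $\sigma_t(x)^2\le2L/(\lambda\gamma_t)=1/(8\eta_t)^2$. With tuning (G), the Cauchy--Schwarz inequality yields
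\[
\sigma_t(x)\le\max_a|\widehat\ell_t(a,x)|\le\max_a\big|\phi(a,x)^\top\Sigma_t^{-1}Z_t\big|\le\frac1{\lambda\gamma_t}=\frac1{8\eta_t}.\qedhere
\]
\end{proof}

\section{Proof of Theorems~\ref{thm:main}--\ref{thm:sb}}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
Because $X_t$ is independent of $\cF_{t-1}$, the conditional expected regret of round $t$ is
\[
\int\Big\langle\sum_a\pi_t(a\mid x)\phi(a,x)-\phi(\rho^*(x),x),\ \theta_t\Big\rangle\dG .
\]
Replacing $\pi_t$ by $q_t$ changes this by at most $2\gamma_t$. Since $\theta_t=\E_t[\widehat\theta_t]$ and $q_t$ is determined by $\cF_{t-1}$,
\[
R_T\le\E\left[\int\sum_{t=1}^Tr_t(\rho^*(x),x)\dG\right]+2\sum_{t=1}^T\gamma_t .
\]
Lemma~\ref{lem:var} and \eqref{eq:rates} give $\sigma_t(x)\le\tau_t/4$, so Lemma~\ref{lem:ftrl} applies at every $x$. As $\omega_t$ is $\cF_{t-1}$-measurable,\footnote{It is a supremum of continuous functions of $\sum_{s<t}\widehat\theta_s$, hence a Borel function of that sum.} the first claim of Lemma~\ref{lem:var} then yields
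\begin{align*}
R_T&\le\sum_{t=1}^T\E[\sqrt{\omega_t}]\left(\frac{8d}{\tau_t}+2\sqrt K(\tau_t-\tau_{t-1})\right)+2\sum_{t=1}^T\gamma_t\\
&\le18\sum_{t=1}^T\E[\sqrt{\omega_t}]\sqrt{\frac Dt}+\frac{2\sqrt K}{\bar\eta}+2\sum_{t=1}^T\gamma_t ,
\end{align*}
where the second line uses \eqref{eq:rates}, $d\eta_t\le\sqrt{D/t}$, and $\omega_1\le1$.

The last two terms add up to at most $\kappa$. With tuning (F), this follows from $\gamma_t\le128\sqrt KL/(\lambda dt)$ and $\sum_{t\le T}1/t\le1+\log T$. With tuning (G), it follows from $\gamma_t\le8K^{1/4}/(\lambda\sqrt{dt})$ and $\sum_{t\le T}1/\sqrt t\le2\sqrt T$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:adv}}\label{app:adv}
\begin{proof}
Apply Theorem~\ref{thm:main} with $\omega_t\le1$ and $\sum_{t\le T}1/\sqrt t\le2\sqrt T$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sb}}
\begin{proof}
From $\pi_t\ge q_t/2$ we get $1-\pi_t(\rho^*(x)\mid x)\ge\frac12\big(1-\max_aq_t(a\mid x)\big)$. A context attaining $\omega_t$ has mass at least $1/L$, so Definition~\ref{def:sb} gives $R_T\ge\frac{\Delta_*}{2L}\sum_t\E[\omega_t]-C$.

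For $\epsilon\in(0,1]$, write $R_T=(1+\epsilon)R_T-\epsilon R_T$. Apply Theorem~\ref{thm:main} to the first term and this lower bound to the second:
\begin{align}
R_T&\le\sum_{t=1}^T\E\left[36\sqrt{\frac{D\omega_t}{t}}-\frac{\epsilon\Delta_*}{2L}\omega_t\right]+\epsilon C+2\kappa\nonumber\\
&\le\sum_{t=1}^T\min\left\{36\sqrt{\frac Dt},\ \frac{648M}{\epsilon t}\right\}+\epsilon C+2\kappa .\label{eq:min}
\end{align}
The first entry of the minimum uses $0\le\omega_t\le1$, and the second is the maximum of the quadratic in $\sqrt{\omega_t}$. Taking $\epsilon=1$ and the second entry proves \eqref{eq:sb1}.

Now let $C>0$. The summand in \eqref{eq:min} decreases in $t$, so the sum is at most the integral over $(0,T]$. Using the first entry for $t\le CL/\Delta_*$ and the second for larger $t$, we obtain
\[
R_T\le72\sqrt{CM}+\frac{648M\Lambda}{\epsilon}+\epsilon C+2\kappa .
\]
If $C\ge M\Lambda$, the choice $\epsilon=\sqrt{M\Lambda/C}$ proves \eqref{eq:sb2}. Otherwise $C\le\sqrt{CM\Lambda}$, and the final claim follows from \eqref{eq:sb1}.
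\end{proof}

\subsection{Proof of Theorem~\ref{thm:margin}}\label{app:margin}
\begin{proof}
Every context has positive mass, so the optimality of $\rho^*$ gives $\Delta(x)\ge0$. If $\Delta(x)<\Delta_*$, the margin condition at $h=\Delta(x)$ gives
\[
1/L\le\cG(\{x\})\le(\Delta(x)/\Delta_*)^\beta ,
\]
which for $\beta=\infty$ is impossible. Since $L\ge1$, it follows that $\Delta(x)\ge\Delta_*L^{-1/\beta}$ for every $x$. Thus Definition~\ref{def:sb} holds with gap $\Delta_*L^{-1/\beta}$ and $C=0$, and \eqref{eq:sb1} gives \eqref{eq:marginlog}.

Combining \eqref{eq:marginlog} with Theorem~\ref{thm:adv}, we have $R_T=O(\min\{U,V\}+\kappa)$, where $U\coloneqq L^{1+1/\beta}D\log(T)/\Delta_*$ and $V\coloneqq\sqrt{DT}$. The inequality $\min\{U,V\}\le U^{\beta/(2+\beta)}V^{2/(2+\beta)}$ now gives \eqref{eq:marginpoly}.
\end{proof}

\end{document}
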